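# Q-Learning Against Q-Learning: Convergence and a Learning-Rate Threshold in Discounted or Terminating Alternating Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is known to solve alternating zero-sum Markov games when a single table holds the values of both players' actions. We show that the shared table is unnecessary. Let each player run ordinary Q-learning, possibly without seeing the other's states or moves, in a finite game that is discounted or that terminates under all policies. Suppose that the players become greedy in the limit and try every action infinitely often in each recurring state. Suppose also that their learning rates are square summable, with reciprocals that grow by $o(1)$ per update, as for $n^{-\omega}$ with $1/2<\omega<1$. Then both tables converge with probability 1 to the minimax values at all recurring states. No ergodicity and no relation between the players' rates are needed. In contrast, for any rates of order $1/n$ we construct a game, initial tables, and a schedule of exploring starts for which the tables oscillate forever. The convergence proof replaces maximum-norm contraction by an accounting of the error that the players pass to each other.

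## 1 INTRODUCTION

The simplest way to apply reinforcement learning to a game is to give each player a single-agent algorithm and let them play. When the algorithm is Q-learning (Watkins and Dayan, 1992), this is called *independent Q-learning* (Tan, 1993). Each player treats the other as part of the environment. That environment changes as the other player learns, so the convergence theory for Markov decision processes does not predict the outcome.

Littman and Szepesvári (1996) obtained convergence in zero-sum games by changing the algorithm. When the players take turns, their rule keeps one table for the actions of both and backs up a maximum or a minimum according to whose turn it is. They analyzed it, along with many other rules, as an asynchronous approximation of a maximum-norm contraction. Later work produced convergent methods that do not observe the opponent's actions, again by changing the algorithm (see Section 6).

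The contraction argument does not extend to independent learners. Suppose that the players move strictly in turn and that all table errors lie between $0$ and $\delta$. The opponent's next move can lose $\delta$, and the learner's own next value can be too high by $\delta$. Both errors enter her target, which can therefore be wrong by $(\gamma+\gamma^2)\delta$, where $\gamma$ is the discount factor.

In this paper we prove that unmodified Q-learning nevertheless converges. The games are finite, alternating and zero-sum, and may have cycles and chance moves. They are either discounted, or undiscounted and terminating under all policies. The learners must explore, become greedy in the limit, and use *regular* learning rates, such as $n^{-\omega}$ with $1/2<\omega<1$. Under these assumptions we show the following.

- Two independent Q-learners converge to the minimax values at every state visited infinitely often (Theorem 2).
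- In the undiscounted case, a single Q-learner earns at least the minimax value per episode in the long run against every opponent (Theorem 3).

We also show that the condition on the rates cannot be relaxed to the usual Robbins–Monro conditions. Rates of order $1/n$, including sample averaging, can fail under a suitable schedule of exploring starts (Theorem 4).

The proof rests on two observations. First, an opponent's mistakes can only raise a player's targets, so both tables become optimistic. Second, an optimistic player who prefers a move that loses $\Delta$ must overvalue that move by at least $\Delta$. If each entry is weighted by the reciprocal of its learning rate, playing the move removes that much error from her table and passes at most that much to her opponent. Mistakes therefore move error around without creating it. The main work is to show that some error is always lost, even without discounting.

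Section 2 defines the games and the learners. Section 3 proves a general convergence theorem, and Section 4 applies it. Section 5 gives the counterexample.

## 2 THE MODEL

### 2.1 ALTERNATING MARKOV GAMES

A game has a finite state set $S$, partitioned into $S_1$ and $S_2$, and a terminal state $\dagger$. In state $x\in S_i$, player $i$ takes an action $a$ from a finite set $A(x)$. A reward $r$ of finite variance and a next state $x'\in S\cup\{\dagger\}$ are then drawn from a distribution depending only on $(x,a)$. Player 1 receives $r^1=r$ and player 2 receives $r^2=-r$.

Throughout, either $0<\gamma<1$, or $\gamma=1$ and the game is *terminating*: from every state, every pair of stationary policies reaches $\dagger$ with probability 1. In both cases the largest expected discounted number of steps from $x$, denoted $\zeta(x)$, is finite (Bertsekas and Tsitsiklis, 1996, Chapter 2). With $\zeta(\dagger)=0$ and $H=\max_x\zeta(x)$,

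$$1+\gamma\,\mathbb E[\zeta(x')\mid x,a]\le \zeta(x)\le H\qquad\text{for all }x,a. \tag{1}$$

To include the exploration-sensitive criterion of John (1995), we let each action of player $i$ be drawn uniformly at random with a fixed probability $\lambda_i\in[0,1)$. Otherwise the move is *free* and she chooses it. For $x\in S_i$ define

$$\bigotimes Q(x,\cdot)=(1-\lambda_i)\max_a Q(x,a)+\frac{\lambda_i}{|A(x)|}\sum_a Q(x,a).$$

The ordinary game has $\lambda_1=\lambda_2=0$, so that $\bigotimes$ is the maximum.

The minimax values satisfy $V_1=-V_2$, $V_i(\dagger)=0$, and, for $x\in S_i$,

$$V_i(x)=\bigotimes Q_i^*(x,\cdot),\qquad Q_i^*(x,a)=\mathbb E[r^i+\gamma V_i(x')\mid x,a].$$

By (1), these equations define a contraction in the $\zeta$-weighted maximum norm, so they have a unique solution.

### 2.2 INDEPENDENT Q-LEARNING

Play proceeds in steps $t=0,1,\dots$. Whenever $\dagger$ is reached, a new *episode* begins in a state that may depend arbitrarily on the past.

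Player $i$ observes the states in some fixed set $O_i$ with $S_i\subseteq O_i\subseteq S$. In an observed state belonging to her opponent she has the single action *wait*. There we set $Q_i^*(x,\text{wait})=V_i(x)$ and let $\bigotimes$ be the identity.

She keeps a table $Q_i$ with one *entry* for each observed state and each of her actions there. Its initial values are arbitrary. Suppose that she takes action $a$ in state $x_t$, and that at time $t'$ she next observes a state or the episode ends. Before acting again she updates

$$Q_i(x_t,a)\leftarrow(1-\alpha)Q_i(x_t,a)+\alpha\Big(\sum_{s=t}^{t'-1}\gamma^{s-t}r_s^i+\Gamma\bigotimes Q_i(x_{t'},\cdot)\Big). \tag{2}$$

Here $\Gamma=\gamma^{t'-t}$, except that $\Gamma=0$ if the episode has ended. The rate $\alpha\in(0,1]$ may depend on the past, but is fixed when she takes the action.

For $\lambda_i=0$, rule (2) is ordinary Q-learning on what the player sees. For example, if the players move strictly in turn and $O_i=S_i$, it is Watkins's rule with discount factor $\gamma^2$.

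We allow *exploring starts*: the first action of an episode may be imposed arbitrarily, provided that the opponent does not observe that state. Such a move is not free.

Call a state and its entries *recurring* if the state is visited infinitely often. We assume that the following hold with probability 1.

- **(A1) Exploration.** In each recurring state, every action is taken infinitely often.
- **(A2) Greediness in the limit.** There are numbers $\varepsilon_t\in[0,1]$, determined by the history up to $x_t$, with $\varepsilon_t\to0$. At a free move the player chooses, with conditional probability at least $1-\varepsilon_t$, an action whose table value is within $\varepsilon_t$ of the largest at $x_t$.
- **(A3) Regular rates.** The successive rates $\alpha(1),\alpha(2),\dots$ of each recurring entry satisfy
$$\sum_n\alpha(n)^2<\infty,\qquad \limsup_{n\to\infty}\Big(\frac1{\alpha(n+1)}-\frac1{\alpha(n)}\Big)\le0 .$$

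The first two assumptions are a form of the GLIE condition of Singh et al. (2000). Without exploring starts, they hold if a player acts randomly with probability $1/n$ on her $n$th visit to a state and greedily otherwise. Assumption (A3) implies $\sum_n\alpha(n)=\infty$. It holds for $\alpha(n)=n^{-\omega}$ with $1/2<\omega<1$, and $\omega$ may differ from entry to entry.

## 3 CONVERGENCE THEOREM

This section is deterministic. Let $Z$ be a set of $N$ entries. Update $k=1,2,\dots$ changes entry $z_k$ at rate $\alpha_k\in(0,1]$. Every entry is updated infinitely often, with rates satisfying (A3).

We say that tables $e_k:Z\to\mathbb R$ *track* the targets $y_k$ if

$$e_{k+1}(z_k)=(1-\alpha_k)e_k(z_k)+\alpha_ky_k$$

and the other entries do not change. A sequence is *negligible* if the tables that track it converge to $0$. This does not depend on the initial table.

The updates are divided into finite intervals called *strands*, and consecutive strands are grouped into finite *blocks*. In the application, a block is a stretch of play and a strand is one player's part of it. Put $\chi_k=0$ if update $k$ ends a strand, and $\chi_k=1$ otherwise.

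Each update carries a *gift* $g_k\ge0$ and a number $b_k\in\{0\}\cup[d,\bar d\,]$, where $0<d\le\bar d$. The update is a *blunder* if $b_k>0$. Let $G_m$ and $B_m$ be the totals of $g_k$ and $b_k$ over the first $m$ blocks. Let $M_m$ be the number of these blocks that contain a blunder.

**Theorem 1.** *Let bounded tables $e_k$ track $y_k$, and let $H\ge1$. Suppose that:*

1. *for some negligible sequence $n_k$,*
$$y_k=g_k+\chi_k\big(e_{k+1}(z_{k+1})-b_{k+1}\big)+n_k;$$
2. *$\liminf_k\,(e_k(z_k)-b_k)\ge0$;*
3. *the sum of $|e_{k+1}(z_k)-e_k(z_k)|$ over the $m$th block tends to $0$, and for some $\zeta:Z\to[0,H]$ and some negligible sequence $n_k'$,*
$$1+\chi_k\zeta(z_{k+1})\le\zeta(z_k)+n_k'.$$

*Then $B_m\le\theta G_m+O(1)$ for every $\theta>1$. Suppose in addition that:*

4. *in every block, $\sum g_k\le\sum b_k$; and in every block with a blunder, either $\sum g_k\le\sum b_k-d$, or some update has $g_k\ge d$ and no blunder occurs at or before it in its strand;*
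5. *the first $m$ blocks contain at most $2HM_m+O(1)$ blunders.*

*Then there are only finitely many blunders, and $e_k\to0$.*

Condition 1 says that error travels backward along a strand, increased by gifts and reduced by blunders. Condition 2 is optimism: a blunder requires an error at least as large as itself. Conditions 3 and 5 say that blocks are short. Condition 4 expresses that one player's gifts are the other's blunders, and that somebody blunders first.

The proof measures an error $u$ by a function that behaves like $u-\eta\log u$ for small $\eta$. The logarithm costs $O(\eta\log(1/\eta))$ per blunder. In return, it detects a loss whenever error passes to an entry whose own error is much smaller. Every late block with a blunder loses at least a constant times $\eta^{1-1/(N+1)}$, which outweighs the cost.

**Proof.** Fix $\eta>0$ and put $\delta=\eta/(2H)$. Constants in $O(1)$ may depend on $\eta$, but not on $m$.

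*Step 1: removing the noise.* Let $W_k$ track $n_k+\delta n_k'$, so that $W_k\to0$. The tables $f_k=e_k-\delta\zeta-W_k$ track $y_k-\delta\zeta(z_k)-n_k-\delta n'_k$. By Conditions 1 and 3, this target is at most

$$g_k+\chi_k\big(f_{k+1}(z_{k+1})+W_{k+1}(z_{k+1})-b_{k+1}\big)-\delta .$$

Write $p_k^-=f_k(z_k)$ and $p_k=f_{k+1}(z_k)$. Condition 3 gives $p_k-p_k^-\to0$. Using also Condition 2, for all large $k$ we have

$$\frac{p_k-p_k^-}{\alpha_k}\le g_k+\chi_k(p_{k+1}-b_{k+1})-p_k-\frac\delta2,\qquad p_k\ge b_k-\eta. \tag{3}$$

*Step 2: summing over each entry.* For $u\ge\eta$ define

$$\varphi(u)=u-\eta-\eta\log(u/\eta),\qquad \psi(u)=\varphi'(u)=1-\eta/u,$$

and let both vanish for $u\le\eta$. Since $\varphi$ is convex,

$$\varphi(p_k)-\varphi(p_k^-)\le\psi(p_k)(p_k-p_k^-). \tag{4}$$

If $k_1<\dots<k_n$ are successive updates of one entry, then $p^-_{k_{j+1}}=p_{k_j}$. As $\varphi\ge0$, summation by parts gives

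$$\sum_{j\le n}\frac{\varphi(p_{k_j})-\varphi(p_{k_j}^-)}{\alpha_{k_j}}\ge-\frac{\varphi(p_{k_1}^-)}{\alpha_{k_1}}-\sum_{j<n}\varphi(p_{k_j})\Big(\frac1{\alpha_{k_{j+1}}}-\frac1{\alpha_{k_j}}\Big).$$

The $p_k$ are bounded and $\varphi(u)\le u\psi(u)$. By (A3), each term of the last sum is therefore eventually at most $(\delta/4)\psi(p_{k_j})$. Combining this with (3) and (4),

$$\frac\delta4\sum_k\psi(p_k)\le O(1)+\sum_k\psi(p_k)\big[g_k+\chi_k(p_{k+1}-b_{k+1})-p_k\big]. \tag{5}$$

Here the sums run from the start of a fixed, sufficiently late block to the end of block $m$.

*Step 3: summing along a strand.* Number the updates of one strand $1,\dots,L$. Put

$$E_j=\max(p_j,\eta),\qquad U_j=\max(E_j-b_j,\eta),$$

together with $E_0=U_{L+1}=\eta$ and $g_0=0$. For $0\le j\le L$ let

$$\rho_j=(g_j+U_{j+1})/E_j .$$

The $j$th term on the right of (5) is at most

$$\psi(E_j)(g_j+U_{j+1}-E_j)=g_j+U_{j+1}-E_j+\eta(1-\rho_j),$$

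and this expression is $0$ for $j=0$.

Write $1-\rho=-\log\rho-h(\rho)$, where $h(\rho)=\rho-1-\log\rho\ge0$. Since $\prod_{j=0}^L\rho_j\ge\prod_{j=1}^LU_j/E_j$, the strand contributes at most

$$\sum_{j=1}^L\Big[g_j-(E_j-U_j)+\eta\log\frac{E_j}{U_j}\Big]-\eta\sum_{j=0}^Lh(\rho_j).$$

If $b_j=0$, then $U_j=E_j$. If $b_j>0$, then (3) gives $E_j-U_j=\min(b_j,E_j-\eta)\ge b_j-2\eta$, and also $E_j/U_j\le1+\bar d/\eta$. With $\kappa=2+\log(1+\bar d/\eta)$, the contribution is therefore at most

$$\sum_j g_j-\sum_j b_j+\eta\kappa\cdot\#\{\text{blunders in the strand}\}-\eta\sum_jh(\rho_j). \tag{6}$$

The first $m$ blocks contain at most $B_m/d$ blunders. Hence (5) and (6) give $(1-\eta\kappa/d)B_m\le G_m+O(1)$. Since $\eta\kappa\to0$ as $\eta\to0$, the first claim follows.

*Step 4: the loss at the first blunder.* Consider a late strand with $g_j\ge d$ and $b_1=\dots=b_j=0$. Let $R=\max_i\rho_i$, which is at least $\rho_0\ge1$. Then

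$$E_i=U_i\le RE_{i-1}\quad(1\le i\le j),\qquad d\le RE_j .$$

By Condition 3, two values of $p$ at the same entry within a late block differ by at most $\eta$. The corresponding values of $E$ thus differ by a factor of at most 2.

Let $\nu_i$ be the number of distinct entries among the strand's first $i$ updates. Induction gives $E_i\le\eta(2R)^{\nu_i}$ for $i\le j$. Indeed, a first visit to an entry has $E_i\le R\eta(2R)^{\nu_i-1}$, and later visits to it have at most twice this value. Consequently $d\le\eta(2R)^{N+1}$, that is,

$$R\ge R_\eta:=\tfrac12(d/\eta)^{1/(N+1)}.$$

Now $R_\eta$ grows as a power of $1/\eta$, while $\kappa$ grows logarithmically. For all sufficiently small $\eta$,

$$R_\eta\ge1,\qquad h(R_\eta)\ge3H\kappa,\qquad d\ge3H\eta\kappa .$$

Also, $h$ is increasing on $[1,\infty)$. Under either alternative in Condition 4, (6) now shows that a block with $q\ge1$ blunders contributes at most $\eta\kappa(q-3H)$ to the right of (5). A block without blunders contributes at most $0$. Condition 5 then gives

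$$\frac\delta4\sum_k\psi(p_k)+H\eta\kappa\,M_m\le O(1).$$

Thus $M_m$ is bounded, so there are finitely many blunders. Moreover $\psi(p_k)\to0$, so $\limsup_k p_k\le\eta$ and $\limsup_ke_k(z)\le3\eta/2$ for every $z$. Condition 2 gives $\liminf_ke_k(z)\ge0$. Letting $\eta\to0$ completes the proof. ∎

## 4 APPLICATIONS

### 4.1 SELF-PLAY

**Theorem 2.** *In a finite alternating zero-sum game that is discounted or terminating, let both players use rule (2), and assume (A1)–(A3). Then with probability 1, $Q_i(x,a)\to Q_i^*(x,a)$ for both players and all recurring entries. In particular, the greedy actions in recurring states are eventually minimax optimal.*

By (A1), every state reachable from a recurring state is almost surely recurring. So if a terminating game is played repeatedly from its initial position, the conclusion covers every reachable position.

**Proof.** We verify the conditions of Theorem 1 on almost every sample path. Deleting finitely many initial blocks leaves only updates of recurring entries, and negligibility refers to those entries.

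*Blocks.* Cut the sequence of steps at the end of each episode. Also cut it after each step with probability $1-\gamma$, using coins that are independent of the play. The resulting pieces are the blocks. By (1), given the past and the current action, the remaining length of a block has mean at most $H$. Repeated use of Markov's inequality shows that it has uniformly geometric tails.

Assign each update to the block in which its action was taken. One player's updates in a block form a strand. In applying Theorem 1, we list player 1's strand before player 2's in each block. This preserves the order of updates to every entry.

Conditions 1–3 concern each player separately. Fix player $i$ and number only her updates. Let $t_k$ be the step at which she takes her $k$th action, and let $x_k'$ and $\Gamma_k$ be the next state and the discount in (2). Let $\mathcal G_k$ describe the history, including past coins, up to and including her own action at $t_k$. Write $\mathbb E_k$ for expectation given $\mathcal G_k$. Let $Q_k$ be her table before update $k$, and put $e_k=Q_k-Q_i^*$.

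We use the following standard consequence of martingale convergence (see Tsitsiklis, 1994).

> **(RM)** Suppose that $n_k$ is $\mathcal G_{k+1}$-measurable and $\sup_k\mathbb E_kn_k^2<\infty$ almost surely. Then $\sum\alpha_k(n_k-\mathbb E_kn_k)$, taken over the updates of any one entry, converges almost surely. If also $\mathbb E_kn_k\to0$, then $n_k$ is almost surely negligible.

*The targets.* If player $j$ moves at step $s$, define the *loss* of the move as

$$\ell_s=V_j(x_s)-Q_j^*(x_s,a_s).$$

Its conditional mean before the move is nonnegative, except possibly at an exploring start. Let $\xi_s$ be $r^i_s+\gamma V_i(\text{next state})$ minus its conditional mean given $(x_s,a_s)$. Telescoping the Bellman equations in (2) shows that $e_k$ tracks

$$y_k=X_k+\Gamma_k\Big(\bigotimes Q_k(x_k',\cdot)-V_i(x_k')\Big),\qquad X_k=\sum_s\gamma^{s-t_k}\xi_s+\sum_{s\text{ opp}}\gamma^{s-t_k}\ell_s. \tag{7}$$

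The first sum is over the steps covered by the update. The second is over the opponent's moves among them, none of which is an exploring start.

Let $d$ and $\bar d$ be the smallest and largest positive values of the gap $\max_{a'}Q_j^*(x,a')-Q_j^*(x,a)$ over both players' entries. If there are none, take $d=\bar d=1$. By (1) and the geometric tails,

$$0\le\mathbb E_kX_k\le H\bar d,\qquad \sup_k\mathbb E_kX_k^2<\infty,\qquad \mathbb E_k[1+\Gamma_k\zeta(x_k')]\le\zeta(x_{t_k}). \tag{8}$$

*Optimism and boundedness.* We first prove a comparison. Suppose that $f_k$ tracks targets that are at most

$$C_0+n_k+\Gamma_k\max_af_k(x_k',a),$$

with $C_0\ge0$ and $n_k$ negligible. We claim that $\limsup f_k\le8HC_0$ on recurring entries.

Let $Y_k$ track $1+\Gamma_k\zeta(x_k')$, starting from $\zeta$. By (8) and (RM), eventually $1\le Y_k\le\zeta+\frac12\le2H$ on recurring entries. From then on, the target of $Y$ is at least $\frac12+\Gamma_k\max_aY_k(x_k',a)$.

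Let $F_k$ be $f_k$ minus a table tracking $n_k$, and fix $\delta>0$. The target of $F$ is eventually at most $C_0+\delta+\Gamma_k\max_aF_k(x_k',a)$.

Suppose that $F_k\le\Lambda Y_k$ at such a late time, where $\Lambda\ge4(C_0+\delta)$. Then the target of $F-\Lambda Y$ is at most $-\Lambda/4$, so the inequality persists. Since each entry's rates have infinite sum, eventually

$$F_k\le\Lambda Y_k-\frac\Lambda5\le\Big(1-\frac1{10H}\Big)\Lambda Y_k.$$

Starting from a sufficiently large $\Lambda$ and repeating, we eventually have $F_k\le4(C_0+\delta)Y_k$. This proves the claim.

The parenthesis in (7) lies between $\min_ae_k(x_k',a)$ and $\max_ae_k(x_k',a)$, and $X_k-\mathbb E_kX_k$ is negligible. Apply the claim to $e_k$ with $C_0=H\bar d$, and to $-e_k$ with $C_0=0$. We find that $e_k$ is bounded and that

$$\liminf_k e_k(z)\ge0\quad\text{at every recurring entry }z. \tag{9}$$

*Blunders and gifts.* Call a move *deliberate* if it is free and its table value is within $\varepsilon_s$ of the largest. Let $\beta_s$ be the gap of the action at step $s$ if the move is deliberate, and $0$ otherwise. By (A2) and the definition of $\bigotimes$, except at exploring starts,

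$$0\le\mathbb E[\ell_s-\beta_s\mid\text{history up to }x_s]\le\bar d\,\varepsilon_s. \tag{10}$$

Put $b_k=\beta_{t_k}$ if player $i$ moves at $t_k$, and $b_k=0$ if she waits. Let $g_k$ be the sum of $\beta_s$ over the opponent's moves that are covered by update $k$ and lie in the same block as $t_k$.

*Condition 1.* Define $n_k$ by the equation in that condition. It is $\mathcal G_{k+1}$-measurable, and $\mathbb E_kn_k^2\le C(1+\|e_k\|_\infty^2)$ for a constant $C$. It remains to show that $\mathbb E_kn_k\to0$.

Averaging over the coins replaces $\chi_k$ by $\Gamma_k$ and $g_k$ by $\sum_{s\text{ opp}}\gamma^{s-t_k}\beta_s$. By (7), $\mathbb E_kn_k$ is therefore the conditional mean of

$$\begin{aligned}
&\sum_{s\text{ opp}}\gamma^{s-t_k}(\ell_s-\beta_s)-\Gamma_k(\ell_{t_{k+1}}-\beta_{t_{k+1}})\mathbf 1\{x_k'\in S_i\}\\
&\quad+\Gamma_k\Big(\bigotimes Q_{k+1}(x_k',\cdot)-Q_{k+1}(z_{k+1})\Big)+\Gamma_k\Big(\bigotimes Q_k(x_k',\cdot)-\bigotimes Q_{k+1}(x_k',\cdot)\Big).
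\end{aligned}$$

The first two terms are controlled by (10). By (A2), the third has conditional mean between $0$ and $\varepsilon_{t_{k+1}}(1+2\|Q_{k+1}\|_\infty)$ given the history up to $x_k'$. The fourth has absolute value at most $\alpha_k|y_k-e_k(z_k)|$. The Cauchy–Schwarz inequality gives

$$|\mathbb E_kn_k|\le C(1+\|e_k\|_\infty)\Big(\alpha_k+\big(\mathbb E_k\sup_{s\ge t_k}\varepsilon_s^2\big)^{1/2}\Big).$$

If uniformly bounded variables tend to $0$ almost surely, so do their conditional expectations along a filtration (Durrett, 2019, Chapter 4). The right side therefore tends to $0$, and (RM) applies.

*Condition 2.* At a deliberate move in state $x$, (9) gives

$$Q_k(z_k)\ge\max_aQ_k(x,a)-\varepsilon_{t_k}\ge\max_aQ_i^*(x,a)-o(1).$$

Hence $e_k(z_k)\ge b_k-o(1)$. At all other updates $b_k=0$, and (9) suffices.

*Condition 3.* Put $\zeta(x,a)=\zeta(x)$. By (8), the required inequality holds with

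$$n_k'=\chi_k\zeta(z_{k+1})-\mathbb E_k[\chi_k\zeta(z_{k+1})],$$

which is negligible by (RM).

For the variation within a block, fix an entry $(x,a)$. For each update $k$ of that entry, let $I_k$ indicate that it is the entry's last update in its block. By (1) and optional stopping, the conditional probability $p$ of returning to $x$ within the block satisfies $1+p\,\zeta(x)\le\zeta(x)$. Thus $\mathbb E_kI_k\ge1/H$.

The variable $I_k$ is known by the next update of this entry. Along its updates, the martingale series $\sum\alpha_k(I_k-\mathbb E_kI_k)$ therefore converges. Summing over its updates in one block,

$$\frac1H\sum\alpha_k\le\sum\alpha_kI_k+o(1)=o(1),$$

because at most one $I_k$ is nonzero. Applying (RM) to $|y_k-e_k(z_k)|$ now shows that $\sum\alpha_k|y_k-e_k(z_k)|$ over a block also tends to $0$. This sum is the variation of the entry.

*Condition 4.* Each $\beta_s$ is counted in at most one gift in its block, so $\sum g_k\le\sum b_k$. Consider the earliest step $s$ of a block with $\beta_s>0$. If the other player has observed no state of the block up to and including $x_s$, then $\beta_s\ge d$ is counted in no gift. Otherwise it is counted in the gift of her pending update, and she has not blundered at or before that update in this block.

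*Condition 5.* The number of blunders in a block is at most its remaining length from the earliest blunder. This length has conditional mean at most $H$ and bounded conditional variance. The strong law for martingale differences, applied to the blocks with a blunder, gives Condition 5.

Theorem 1 now gives $e_k\to0$ for both players. ∎

### 4.2 EXPLORATION-SENSITIVE GAMES

Theorem 2 also covers players who never reduce their exploration. Take $\lambda_1,\lambda_2>0$, let all free moves be greedy, and use no exploring starts. Then (A1) holds by the conditional Borel–Cantelli lemma, and (A2) holds with $\varepsilon_t=0$.

Rule (2) is then John's rule, also known as Expected Sarsa with constant $\varepsilon$-greedy exploration. With regular rates, two such learners converge at recurring states to the minimax values of the game in which both are obliged to explore. Neither needs to know the other's exploration probability.

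### 4.3 ARBITRARY OPPONENTS

An opponent might sacrifice reward to distort a Q-learner's table and exploit the distortion later. The first part of Theorem 1 shows that this brings no long-run advantage over minimax play.

**Theorem 3.** *Consider a terminating game with $\gamma=1$, $\lambda_1=\lambda_2=0$, and no exploring starts. Let player 1 use rule (2) and satisfy (A1)–(A3). Let player 2 use any history-dependent strategy. If episode $j$ starts in $x^{(j)}$ and gives player 1 total reward $R_j$, then with probability 1,*

$$\liminf_{m\to\infty}\frac1m\sum_{j\le m}\big(R_j-V_1(x^{(j)})\big)\ge0.$$

**Proof.** Use the preceding construction with only player 1's updates. At player 2's moves, put $\beta_s=\ell_s$ and $\varepsilon_s=0$. Then (10) remains true, and the verification of Conditions 1–3 is unchanged. Blocks are now episodes, so $B_m\le\theta G_m+O(1)$ for every $\theta>1$. This is trivial if player 1 makes only finitely many updates.

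The first $m$ episodes contain $O(m)$ steps almost surely. Over these steps,

$$\sum_{j\le m}\big(R_j-V_1(x^{(j)})\big)=\sum_s\xi_s+\sum_{x_s\in S_2}\ell_s-\sum_{x_s\in S_1}\ell_s .$$

By the martingale strong law and (10), the first sum is $o(m)$ and the last is $B_m+o(m)$. The middle sum is at least $G_m$, and $G_m=O(m)$. The total is thus at least $-(\theta-1)G_m-o(m)$. Let $\theta\downarrow1$. ∎

## 5 LEARNING RATES OF ORDER 1/n

In discounted games, the shared-table rule converges for all Robbins–Monro rates. Independent learners are more delicate. With rates of order $1/n$, a chain of entries can retain an error while its weight $1/\alpha$ grows by a large factor. This can replace the error lost in play.

**Theorem 4.** *Let the $n$th update of every entry use rate $\alpha(n)\in(0,1]$, where $c'/n\le\alpha(n)\le c/n$ for positive constants $c',c$. There are a deterministic discounted game with $\lambda_i=0$ and $O_i=S_i$, initial tables, and a fixed sequence of exploring starts with the following property. When all free moves are greedy, every action is taken infinitely often, the tables do not converge, and suboptimal free moves occur infinitely often.*

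**Proof.** Take $c$ to be an integer, and break ties by any fixed rule. Put $K=64$ and $D=32Kc^2$. Choose $\gamma<1$ with $\gamma^{D+2K}\ge1/2$. In particular, $\gamma>0.99$.

*The game.* There are $J$ modules arranged in a ring and owned alternately by the two players. The even number $J\ge4$ will be chosen last. Each module has states $u_1,\dots,u_K$, states $v_1,\dots,v_K$, and a *line* of states $w_1,\dots,w_D$.

| State | Action | Effect |
|---|---|---|
| $u_k$ | stop | end the episode |
| $u_k$ | give | pay the opponent 1 and go to $v_k$ |
| $v_k$ | next | go to $u_{k+1}$, or end the episode if $k=K$ |
| $v_k$ | side | pay the opponent 1 and go to $w_1$ |
| $w_i$ | (only action) | go to $w_{i+1}$, or to $u_1$ of the preceding module if $i=D$ |

All minimax state values are $0$. The value $Q^*$ is $-1$ for *give* and *side*, and $0$ for all other actions.

Initially all errors $Q-Q^*$ are $0$, except on the line of module 1, where they equal a constant $A_0$ chosen below. By (2), errors remain nonnegative and at most $1+\max(A_0,1/(1-\gamma))$. The error of *stop* remains $0$. Thus *give* is the greedy action when its error exceeds 1, and neither *give* nor *side* is greedy when its error is below 1.

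*The line.* Every *pass* through a line will enter at $w_1$, so its entries have equal update counts. Let $Y_n\ge0$ be the target of $w_D$ on pass $n$. The target of any other $w_i$ is $\gamma$ times the previous value of $w_{i+1}$.

To solve this recursion, mark each index $n$ independently with probability $\alpha(n)$. After $n$ passes, $Q(w_1)$ is the expectation of

$$\gamma^{D-1}Y_\tau,\quad\text{where }\tau\text{ is the }D\text{th marked index counting back from }n. \tag{11}$$

If there are only $i<D$ marks, the quantity in (11) is replaced by $\gamma^i$ times the initial value of $w_{i+1}$. The other states of the line have the same representation with fewer marks.

*The schedule.* Put $\sigma=e^{-2D/c'}$, fix an integer $T_0\ge2/\sigma$, and let $T_j=2^jT_0$. Stage $j$ uses modules $j-1$ and $j$, with indices taken modulo $J$. We maintain two properties at the start of each stage $j\ge2$:

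- (i) Every *give* entry of module $j-1$ has error at least 3 and has had at least $2cT_j$ updates. All other errors in the game are at most $1/2$.
- (ii) Every entry of module $j$ other than *stop* has had at most $\sigma T_j-1$ updates.

By (ii), the next $T_j$ rates of each such entry sum to at least $c'\log(1/\sigma)=2D$. A stage has three phases.

*Phase 1: load the line.* Start $T_j$ episodes at $w_1$ of module $j$. The *give* entries of module $j-1$ have rates at most $1/(2T_j)$, so their errors stay at least $3/2$. In each episode the opponent therefore pays $K$ times, and $Y_n\ge K\gamma^{2K}$.

By Chebyshev's inequality, these passes have fewer than $D$ marks with probability at most $1/4$. The following $8KcT_j$ passes have rates summing to at most $8Kc^2=D/4$. By Markov's inequality, they have $D$ or more marks with probability at most $1/4$. Throughout those following passes, (11) therefore gives

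$$Q(w_1)\ge\tfrac12K\gamma^{D+2K}\ge16. \tag{12}$$

*Phase 2: load the give entries.* For each $k$, start $4cT_j$ episodes with $(v_k,\text{side})$ in module $j$, and then $4cT_j$ episodes with $(u_k,\text{give})$.

By (12), the target error of *side* exceeds 15. The first group of episodes raises its error above $7.5$, and it stays above $7.5$ during the second group. Hence *side* is greedy at $v_k$, and the target error of *give* exceeds 6. The second group raises the error of *give* to at least 3, using $4cT_j=2cT_{j+1}$ updates.

This phase makes exactly $8KcT_j$ passes, as (12) requires. Each episode ends in module $j-1$, where *side* is never greedy.

*Phase 3: clear everything else.* Run each of the following loops at least once.

1. In module $j-1$, for $k=K,\dots,1$, start repeatedly with $(v_k,\text{next})$ until its error is at most $1/4$. Then start repeatedly with $(u_k,\text{give})$ until its error is at most $1/2$. The respective target errors are $0$ and at most $1/4$.
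2. Start repeatedly at $w_1$ of module $j$ until all errors on its line are at most $1/4$. On these passes $Y_n=0$.
3. For each $k$, start repeatedly with $(v_k,\text{side})$ in module $j$ until its error is at most $1/2$. Its target error is at most $1/4$.

Finally, start once with each *stop* action of module $j$. Phase 3 does not touch the *give* entries of module $j$, so (i) holds for stage $j+1$.

*The first stage.* In stage 1, property (ii) holds because all counts are zero. We omit Phase 1 and choose $A_0$ so large that (12) holds during Phase 2. This is possible because at most $c<D$ of the rates equal 1, so there is positive probability of fewer than $D$ marks during that phase.

*Closing the ring.* At the start of Phase 3, the entries to be cleared have had $O(T_j)$ updates, by (ii) at stages $j-1$ and $j$. Errors are bounded, so each loop ends once its rates sum to a fixed constant. For the line this follows from (11) and Chebyshev's inequality. Since $\alpha(n)\ge c'/n$, each loop takes $O(T_j)$ episodes. Stage $j$ thus has at most $CT_j$ episodes, with $C$ independent of $j$ and $J$.

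An episode updates each entry at most once. Before stage $j$, module $j$ is touched only in stages up to $j-J+1$. Its counts are therefore at most $2^{2-J}CT_j$. Choosing $J$ with $2^{2-J}C\le\sigma/2$ gives (ii) and completes the induction.

Every action is taken infinitely often. Each *give* error alternates forever between at least 3 and at most $1/2$, and every Phase 1 contains suboptimal free moves. The whole process is deterministic, so the sequence of starts can be fixed in advance. ∎

**Corollary.** *Let all entries use a fixed square-summable sequence $\alpha(n)\in(0,1]$ for which $1/\alpha(n+1)-1/\alpha(n)$ has a finite limit. The conclusion of Theorem 2 holds for all games, initial tables and modes of play allowed by Section 2 and (A1)–(A2), exploring starts included, if and only if this limit is $0$. In particular, for $\alpha(n)=n^{-\omega}$ with $1/2<\omega\le1$, it holds if and only if $\omega<1$.*

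**Proof.** The limit is nonnegative. If it is zero, Theorem 2 applies. If it is positive, $n\alpha(n)$ converges to a positive number and Theorem 4 applies. ∎

## 6 CONCLUSIONS

We have proved that independent Q-learning converges in finite alternating zero-sum games, discounted or terminating, under (A1)–(A3). We have also shown that rates of order $1/n$ can fail.

**Related Work.** The model, the operator $\bigotimes$, and the practice of isolating the noise at the optimal value function come from Littman and Szepesvári (1996). Subtracting averaged noise and shrinking a bound in stages follow Tsitsiklis (1994). Jehiel and Samet (2005) studied independent learning of move values in finite game trees, where there are no cycles.

Leslie and Collins (2005) proved convergence in zero-sum matrix games for a variant of Q-learning that divides its rates by the action probabilities. Sayin et al. (2021) extended this variant to discounted Markov games by adding a value estimate on a slower time scale. Their players observe every state, and their exact convergence result assumes that all states are reachable under all play. Sayin (2023) uses a single time scale on a finite-horizon approximation. Arslan and Yüksel (2017) hold policies fixed during exploration phases, and Chen et al. (2023) give finite-sample bounds for doubly smoothed best-response dynamics. These works allow simultaneous moves, which ours does not. Within alternating games, Theorem 2 needs none of their modifications and also covers $\gamma=1$. We know of no earlier convergence theorem for unmodified independent Q-learning in this class of games.

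Charging optimistic errors to later visits along a trajectory is central to the regret analysis of Jin et al. (2018). Bai et al. (2020) use it in self-play, and Tian et al. (2021) use it against arbitrary opponents. Those analyses concern finite-horizon problems and enforce optimism through bonuses. Here optimism arises without bonuses, and the logarithmic correction in Theorem 1 takes the place of induction on the horizon.

**Future Work.** Our results are asymptotic. The proof takes $\eta$ exponentially small in the number of entries and gives no useful rate of convergence. Theorem 4 uses a game tailored to the rates and a tailored schedule of starts, so it leaves open whether sample averaging converges when starts are independent and identically distributed. Simultaneous moves, average reward, and function approximation are not covered.

**Conclusion.** In an alternating zero-sum game, each player's mistakes make the other optimistic, and acting on that optimism uses it up. With regular learning rates and play that explores but becomes greedy, this is enough for two ordinary Q-learners to find the minimax values without seeing each other's moves.
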